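\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\luk}{\L u\-ka\-sie\-wicz}
\newcommand{\FT}{\mathcal{F}_T}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title[Finite axioms for states]{Finite axioms for probability on t-norm based logics: states, coherence and the product obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which continuous t-norms carry a probability theory with finitely many axioms. First we show that, in two or more variables, the integrals of truth-functions can be singled out by conditions on finitely many events at a time only for the G\"odel t-norm and the nilpotent ones. We then turn to de Finetti's coherence. If the t-norm has a strict component, whatever its generator, then every finite set of sound axiom schemes is satisfied by some assessment that admits a Dutch book, already in one variable. Thus the axiomatization proposed for product logic by Flaminio, Godo and Ugolini is incomplete, and neither finitely many further schemes nor a rescaling of the truth values can repair it. In contrast, for a finite ordinal sum of affine copies of the \luk\ and G\"odel t-norms, and for each fixed number of variables, finitely many linear schemes characterize coherence. This covers the finitely generated free BL-algebras in the Aguzzoli--Bova representation. Finally, we draw the consequences for two-tiered probability logics.
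\end{abstract}

\maketitle

\section{Introduction}
H\'ajek's monograph \cite{H98} attaches a propositional logic to each continuous t-norm, which interprets conjunction while its residuum interprets implication. By the Mostert--Shields theorem \cite{KMP}, all these t-norms are assembled from isomorphic copies of three of them: \luk, G\"odel and product. It is therefore customary to develop a theory for these three first, in the hope of gluing the outcomes later.

Probability theory has taken this route. For \luk\ logic, Mundici \cite{Mu95} defined {\em states} by normalization and additivity. These two axioms characterize the integrals of truth-functions \cite{Kr,Pa}, and also the assessments that are coherent in de Finetti's betting game \cite{Paris,Mu06}. Aguzzoli, Gerla and Marra \cite{AGM} axiomatized the integrals for G\"odel logic. K\"uhr and Mundici \cite{KM} extended de Finetti's theorem to arbitrary continuous connectives, describing the coherent assessments as integrals. Axioms for convex hulls of valuations have also been sought for finite-valued logics \cite{Paris,GGW}.

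For product logic, Flaminio, Godo and Ugolini \cite{FGU} proposed four axioms and stated that they characterize the integrals. They left two problems: to find a coherence criterion for product logic, and to axiomatize the states of free BL-algebras in the representation of \cite{AB}. A corrigendum \cite{FGUc} withdraws the claim that their state space is closed. The integral representation fails as well (Example \ref{ex}), so one would like to know which axioms are missing, for product logic and for the other t-norms.

We prove three results.
\begin{itemize}
\item[(1)] In $n\geq2$ variables, the integrals are definable by conditions that each involve finitely many events if and only if the t-norm is G\"odel's or is isomorphic to \luk's (Theorem \ref{thm:int}). The two known cases are thus the only ones, and elsewhere it is coherence that one should try to axiomatize.
\item[(2)] If a continuous t-norm has a component isomorphic to product, then no finite set of sound axiom schemes, linear or not, implies coherence, even in one variable (Theorem \ref{thm:strict}).
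\item[(3)] For finite ordinal sums of affine copies of the three basic t-norms, and for each fixed $n\geq1$, this is the only obstruction: coherence in $n$ variables is finitely axiomatizable exactly when product does not occur (Corollary \ref{cor:main}).
\end{itemize}
Read as requests for finitely many axioms for coherence, the first problem of \cite{FGU} has a negative answer and the second a positive one, with axioms that depend on the number of generators.

The hardest of these results is (2). For the usual product, it is a statement about Hausdorff's moment sequences \cite{Hau}. However, isomorphic t-norms share their logic but not their expected values, so a better choice of generator might have produced a finite theory. We exclude this with no regularity assumption on the generator. The proof shows that a finite axiomatization would force a functional equation on the generator, and then uses that equation to build an incoherent model of the axioms.

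Sections \ref{sec:pre} and \ref{sec:states} fix the algebraic and probabilistic notions. Sections \ref{sec:int}, \ref{sec:strict} and \ref{sec:BL} prove (1), (2) and (3), and Section \ref{sec:logic} applies them to modal logics of probability. Some technical proofs are deferred to Appendix A.

\section{Continuous t-norms and their truth-functions}\label{sec:pre}
We refer to \cite{H98,KMP} for background. Throughout, $T$ is a continuous t-norm and $[0,1]_T=([0,1],\odot,\to,\wedge,\vee,0,1)$ is its BL-algebra. Powers of formulas and of elements of this algebra refer to $\odot$. We write $\FT(n)$ for the algebra of functions $[0,1]^n\to[0,1]$ generated by the projections. It is the free $n$-generated algebra in the variety of $[0,1]_T$. We let $\N=\{0,1,\dots\}$.

A {\em component} of $T$ is a maximal open interval without idempotents. On its closure, $T$ is isomorphic either to product or to the \luk\ t-norm, and the component is called {\em strict} or {\em nilpotent} accordingly. The same names apply to $T$ when $(0,1)$ is a component. We call $T$ a {\em standard finite sum} if it is the ordinal sum of finitely many {\em pieces}, each an affinely rescaled copy of the \luk, G\"odel or product t-norm. For the sum of $n+1$ \luk\ pieces, $\FT(n)$ is the free $n$-generated BL-algebra \cite{AB}.

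Every BL-chain is an ordinal sum of totally ordered Wajsberg hoops, its {\em summands}. Each summand is an MV-chain or the negative cone of a totally ordered abelian group \cite{AM}. For $x\leq y<1$, we have $y\to x=x$ if $x$ and $y$ lie in different summands, and $(y\to x)\to x=y$ if they lie in the same one. The two equations exclude each other.

Ultrapowers are taken over a fixed nonprincipal ultrafilter on $\N$, and $\st$ denotes the standard part. By \cite{DN} and saturation, every countable MV-chain embeds in the ultrapower of the standard MV-algebra. A negative cone is the maximal filter of a perfect MV-chain, so a countable one embeds among the elements infinitely close to $1$.

A {\em valuation} of $\FT(n)$ is the evaluation at a point of $[0,1]^n$. A {\em limit valuation} is a pointwise limit of valuations, or equivalently a map $\st\circ v$, where $v$ is a homomorphism into the ultrapower of $[0,1]_T$. The limit valuations form a compact metrizable space.

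\section{States and axiom schemes}\label{sec:states}
\begin{definition}
A map $s:\FT(n)\to[0,1]$ is
\begin{itemize}
\item an {\em integral state} if $s(f)=\int f\dd\mu$ for some Borel probability measure $\mu$ on $[0,1]^n$ and all $f$;
\item a {\em coherent state} if $c_0+\sum c_is(f_i)\geq0$ whenever $c_0+\sum c_if_i\geq0$ on $[0,1]^n$, for finitely many $f_i\in\FT(n)$ and $c_i\in\R$.
\end{itemize}
\end{definition}
A failure of coherence is a {\em Dutch book}: a finite system of bets whose sure loss is bounded away from zero.

For a finite tuple $\bar f$, let $C(\bar f)$ be the convex hull of its range. By standard convexity, $C(\bar f)$ is the set of values of integral states at $\bar f$. Moreover, $s$ is coherent iff $s(\bar f)\in\overline{C(\bar f)}$ for all $\bar f$, iff $s$ is the barycentre of a probability measure on the limit valuations. We shall also use that a proper convex combination of a relative interior point of a convex set and a point of its closure belongs to the set.

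\begin{definition}
An {\em axiom scheme} is a pair $(\bar\theta,R)$, where $\bar\theta$ is a finite tuple of formulas in variables $x_1,\dots,x_d$ and $R$ is an arbitrary set of real tuples of the same length. A map $s:\FT(n)\to[0,1]$ {\em satisfies} it if $s(\bar\theta(f_1,\dots,f_d))\in R$ for all $f_1,\dots,f_d\in\FT(n)$. The scheme is {\em sound} if $C(\bar\theta)\subseteq R$, that is, if all integral states in any number of variables satisfy it. Coherence is {\em finitely axiomatizable on} $\FT(n)$ if the coherent states of $\FT(n)$ are exactly the maps satisfying some finite set of sound schemes.
\end{definition}

\begin{example}\label{ex}
The axioms of \cite{FGU} amount to the following sound schemes:
\begin{itemize}
\item[S1.] $s(0)=0$ and $s(1)=1$;
\item[S2.] $s(f\wedge g)+s(f\vee g)=s(f)+s(g)$;
\item[S3.] $s(f\wedge g)\leq s(f)$;
\item[S4.] if $s(f)=0$, then $s(\neg\neg f)=0$.
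\end{itemize}
Let $T$ be product. On $(0,1]$, each $f\in\FT(1)$ equals $0$ or $x^k$ for some $k\geq0$. Put $s(f)=0$ or $s(f)=2^{-k^2}$ accordingly. This map is strictly monotone on a totally ordered quotient, so it satisfies S1--S4. Yet $1-4x+4x^2\geq0$, while $1-4s(x)+4s(x^2)=-3/4$. Hence $s$ is neither coherent nor integral. The step that fails in \cite[\S4]{FGU} is the monotonicity of the linear extension of a state.
\end{example}

\section{Integral representation}\label{sec:int}
Call $s$ {\em locally integral} if $s(\bar f)\in C(\bar f)$ for every finite tuple $\bar f$. Such a map satisfies every condition on finitely many values that all integral states satisfy. So the integral states are definable by a family of such conditions, finite or infinite, exactly when every locally integral map is integral.

\begin{theorem}\label{thm:int}
Let $n\geq2$. Every locally integral map on $\FT(n)$ is an integral state if and only if $T$ is the G\"odel t-norm or is nilpotent.
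\end{theorem}
\begin{proof}
For the G\"odel t-norm, $\FT(n)$ is finite. For nilpotent $T$ all truth-functions are continuous, and the claim follows from the weak compactness of the set of probability measures. In the remaining cases it suffices to give a counterexample in at most two variables, since $\FT(1)$ and $\FT(2)$ are retracts of $\FT(n)$.

{\em Case 1: some component $(a,b)$ is strict or has $b<1$.} Let
$$f_k=(y^k\to x)\vee((y\to x)\to x).$$
At every point, $f_k=1$ for large $k$. Indeed, if $x<y$, then either $y\to x=x$ or some power of $y$ is at most $x$. On the other hand, there is $c<1$ such that for every $K$ we can pick $y\in(a,b)$ with $y\leq c$ and $y^{K+1}>a$. At $x=y^{K+1}$ we have $f_1=\dots=f_K=y$. Hence some limit valuation $w$ has $w(f_k)\leq c$ for all $k$.

Let $v_1,v_2,\dots$ be a dense sequence of valuations and $s_0=\sum2^{-j}v_j$. Then $s_0(\bar f)$ is always in the relative interior of $C(\bar f)$, so $s=(s_0+w)/2$ is locally integral. Since $s(f_k)\leq(1+c)/2$, dominated convergence shows that $s$ is not integral.

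{\em Case 2: the only component is a nilpotent $(a,1)$ with $a>0$.} On $(0,1]$, each $f\in\FT(1)$ equals $0$ or a $0$-free term. It is therefore continuous on $[a,1]$, and on $(0,a]$ it equals $0$, $x$ or $1$. Let $\mu$ be the uniform distribution on $(a,1)$, and put $s(f)=\frac12f(0^+)+\frac12\int f\dd\mu$. For a tuple $\bar f$, the point $\int\bar f\dd\mu$ is relatively interior to the convex hull of $\bar f([a,1])$. So it equals $\eta\bar f(a)+(1-\eta)\bar c$ with $0<\eta<1$ and $\bar c\in C(\bar f)$. As $\bar f(0^+)+\eta\bar f(a)=(1+\eta)\bar f(\eta a/(1+\eta))$, the map $s$ is locally integral.

Suppose that $s$ is the integral with respect to $\pi$. The function $g=1-(x\to x^2)$ is positive on $(a,1)$ and zero elsewhere. Evaluating $s$ at $(x\to x^2)\vee h^k$, with $h$ a $0$-free term, and letting $k\to\infty$, we get $\int_{h<1}g\dd\pi=\frac12\int_{h<1}g\dd\mu$. Every McNaughton function with $h(1)=1$ is given by a $0$-free term \cite{AP}. Thus, when $[a,1]$ is identified with the standard MV-algebra, the sets $\{h<1\}$ include all intervals $[0,q)$ with rational $q\in(0,1]$. It follows that $\pi=\mu/2$ on $(a,1)$. The value $s(x)$ now forces the other half of $\pi$ to sit at $0$, contrary to $s(\neg x)=0$.
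\end{proof}

\section{States in the presence of a strict component}\label{sec:strict}
In this section $T$ has a strict component. Aiming at a contradiction, we assume:
\begin{itemize}
\item[$(*)$] there are finitely many sound schemes such that every map $\FT(1)\to[0,1]$ satisfying them is coherent.
\end{itemize}
Concatenating the tuples and strengthening, we may take a single scheme $(\bar\theta,C(\bar\theta))$ in which $x_1$ is one of the formulas.

Let $(a,b)$ be the leftmost of the longest strict components. Only finitely many components exceed any given length, so there are $\kappa,\gamma>0$ such that, for every other strict component $(a',b')$,
\begin{equation}\label{eq:gap}
M:=b-a-\kappa a\geq\gamma\qquad\mbox{and}\qquad b'-a'-\kappa a'\leq M-\gamma .
\end{equation}
There is a decreasing homeomorphism $\varphi:[0,\infty]\to[0,1]$ such that $\Phi=a+(b-a)\varphi$ turns $+$ into $\odot$. We are free to replace $\varphi(t)$ by $\varphi(ct)$ with $c>0$. Sending $0$ to $1$, $\infty$ to $0$ and every other $t$ to $\Phi(t)$, we identify $[0,\infty]$ with the subalgebra $\{0,1\}\cup(a,b)$ of $[0,1]_T$. Implication becomes truncated subtraction.

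Measures on the multiplicative group $(0,\infty)$ are finite and possibly signed, and $*$ is their convolution. Let $D$ be the derivative with respect to the logarithm of the variable, and put
$$F_\nu(z)=\int\varphi(zt)\dd\nu(t),\qquad\check\nu(\zeta)=\int t^{-\zeta}\dd\nu(t),\qquad\widehat F(\zeta)=-\int z^\zeta\dd F(z).$$
The function $F_\nu$ is continuous on $[0,\infty]$, and $F_\nu(0)$ is the mass of $\nu$. On the imaginary axis, $\widehat F_\nu=\widehat\varphi\,\check\nu$. Note that $\widehat\varphi$ is continuous there and $\widehat\varphi(0)=1$.

\begin{lemma}\label{lem:ind}
Let $z_j>0$ be finitely many distinct numbers and let $P_j$ be polynomials. If the distribution $c+\sum_jP_j(D)[\varphi(z_jt)]$ is zero, then $c$ and all $P_j$ are zero.
\end{lemma}
\begin{proof}
Apply $D$ and take the Fourier transform in $\log t$. The entire function $\sum P_j(-\zeta)z_j^{-\zeta}$ then vanishes wherever $\widehat\varphi\neq0$, hence identically.
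\end{proof}

\subsection{From schemes to inequalities}
Set some of the variables of $\bar\theta$ to $\infty$ and let the others range over $[0,\infty)$. Each formula becomes either the constant $\infty$ or a continuous, homogeneous, piecewise linear function with integer coefficients. Choose a rational simplicial fan on whose cones these functions are linear and pairwise comparable. Parametrize the relative interior of each cone, of any dimension $e$, by $x\in(0,\infty)^e$, using integer generators. After adding the zero form and deleting repetitions, we obtain a {\em pattern}
$$0=\ell_0(x)<\ell_1(x)<\ell_2(x)<\cdots$$
of linear forms with integer coefficients, increasing coefficientwise. There are finitely many patterns in all. Let $k\geq1$ bound the number of nonzero forms in each.

A {\em law} of a pattern is a vector $(c_i)$ with $\sum c_i\varphi(\ell_i(x))\geq0$ for all $x\in(0,\infty)^e$. Its {\em instance} at $x$ is the functional $\Lambda(F)=\sum c_iF(\ell_i(x))$. We say that $F$ {\em satisfies} $\Lambda$ if $\Lambda(F)\geq0$. Instances are closed under dilation, and
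$$\Lambda(F_\nu)=\int p_\Lambda\dd\nu,\qquad\mbox{where }\ p_\Lambda(t)=\sum c_i\varphi(\ell_i(x)t)\geq0 .$$
A sequence $F:\N\to\R$ is {\em admissible} if $F(0)=1$ and $F$ satisfies all the instances whose points $\ell_i(x)$ are integers.

\begin{lemma}\label{lem:red}
{\rm(i)} If $F$ is admissible, there is a probability measure $\pi$ on $[0,1]$, vanishing on the nilpotent components, with $a+(b-a)F(n)=\int y^n\dd\pi(y)$ for all $n\geq1$.

{\rm(ii)} Let $F$ be continuous on $[0,\infty]$, with $F(0)>0$ and $F(\infty)=0$. If $F$ satisfies all instances, then $F=F_\mu$ for a positive measure $\mu$.
\end{lemma}
\begin{proof}
(i) Let $F'=(1-\eta)F+\eta F_\nu$, where $0<\eta<1$ and $\nu=e^{-t}{\rm d}t$. By Lemma \ref{lem:ind}, $F'$ satisfies strictly all integer instances of nonzero laws. So, for each pattern and each such $x$, the point $(F'(\ell_i(x)))_{i\geq1}$ is interior to the convex hull of the points $(\varphi(\ell_i(x')))_{i\geq1}$ with $x'\in(0,\infty)^e$.

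Let $h:\FT(1)\to\N\cup\{\infty\}$ be the homomorphism sending the generator to $1\in[0,\infty]$. Define $s(f)$ to be $1$ if $h(f)=0$, to be $0$ if $h(f)=\infty$, and to be $a+(b-a)F'(h(f))$ otherwise. Every tuple $(h(f_1),\dots,h(f_d))$ lies in the relative interior of one of our cones. Hence $s(\bar\theta(\bar f))\in C(\bar\theta)$, and $s$ is coherent by $(*)$.

Its limit as $\eta\to0$ is coherent too, and is thus a barycentre of limit valuations $w$. Write $x$ now for the generator. Each $w$ has $w(x^n)=w(x)^n$ and $w(x^n\to x^{n+1})\geq w(x)$. The latter is almost surely an equality, because $h(x^n\to x^{n+1})=h(x)$. If $w(x)$ lies in a nilpotent component, then $w(x^n\to x^{n+1})=1$ for large $n$, so this almost never happens. Let $\pi$ be the distribution of $w(x)$.

(ii) Assume $F(0)=1$. Each sequence $n\mapsto F(n/N)$ is admissible, and yields a measure $\pi_N$. Put $y^\infty=\lim y^n$. By \eqref{eq:gap}, the function $y-(1+\kappa)y^\infty$ is at most $M$ on $(a,b)$, and at most $M-\gamma$ on the idempotents and on the other strict components. Its $\pi_N$-integral is $(b-a)F(1/N)-\kappa a$, which tends to $M$. Therefore $\pi_N((a,b))\to1$. Push $\pi_N|_{(a,b)}$ forward by $y\mapsto N\Phi^{-1}(y)$, and take a weak limit point $\mu$ on $[0,\infty]$ along $N=j!$. Then $F(z)=\int\varphi(zt)\dd\mu$ for rational $z>0$, hence for all $z>0$. Letting $z\to0$ and $z\to\infty$ excludes atoms at $\infty$ and at $0$.
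\end{proof}

\subsection{A functional equation for the generator}
The next lemma gives the compactness needed to take limits of instances. Test functions are smooth and compactly supported in $(0,\infty)$, and are identified with measures via ${\rm d}t$. Put $\|G\|=\max_{0\leq r\leq k}\sup|D^rG|$.

\begin{lemma}\label{lem:est}
There is a measure $\mu_0$ with a continuous positive density such that:

{\rm(i)} For each compact $K\subset(0,\infty)$ there is $C_K$ with $|\Lambda(G)|\leq C_K\|G\|\Lambda(F_{\mu_0})$ for all instances $\Lambda$ and all smooth $G$ such that $G(\infty)=0$ and $DG$ is supported in $K$.

{\rm(ii)} Let $H=F_\beta$ for a test function $\beta$, and let $\eta>0$. There are functions $H^\pm$ with $|H^\pm|\leq\eta$ and $|\Lambda(H^\pm)|\leq\eta\Lambda(F_{\mu_0})$ for all instances $\Lambda$, such that $H-H^-$ is constant near $0$, $H^-=0$ on $[\eta,\infty]$, $H^+=H$ near $\infty$, and $H^+$ is constant on $[0,1/\eta]$.
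\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\begin{proposition}\label{prop:eq}
After a dilation of $\varphi$, there are an integer $m\geq2$ and finitely many reals $\alpha_r$, indexed by positive integers, such that
\begin{equation}\label{eq:fun}
\sum_r\alpha_r\varphi(rt)=(1-t)_+^{m-1}\qquad(t\geq0).
\end{equation}
\end{proposition}
\begin{proof}
{\em Step 1: instances that concentrate at a point.} Let $G$ be a test function. By Lemma \ref{lem:est}(i), $F_{\mu_0}+\eta G$ satisfies all instances for small $\eta>0$. By Lemma \ref{lem:red}(ii), $G=F_\nu$ for a signed $\nu$, whence $\widehat G=\widehat\varphi\,\check\nu$. As $G$ is arbitrary, $\widehat\varphi$ has no zeros on the imaginary axis. So every measure $\nu$ is determined by $F_\nu$.

Let $\nu_j$ agree with $-\mu_0/j$ on $I_j=(1-1/j,1+1/j)$ and with $\mu_0$ elsewhere. For large $j$ it has positive mass, but it is not a positive measure. By Lemma \ref{lem:red}(ii), some instance $\Lambda_j$ has $\Lambda_j(F_{\nu_j})<0$. Normalize it by $\Lambda_j(F_{\mu_0})=1$. Then $p_{\Lambda_j}\geq0$ has $\mu_0$-integral $1$, of which less than $1/j$ comes from outside $I_j$. Thus $p_{\Lambda_j}\to\lambda\delta_1$ as distributions, for some $\lambda>0$.

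{\em Step 2: their limit.} Passing to a subsequence, the $\Lambda_j$ belong to one pattern, and are taken at points $x^{(j)}$ converging to some $x\in[0,\infty]^e$. Write $\Lambda_j=\Lambda_j^0+\Lambda_j^1+\Lambda_j^\infty$, according as $\ell_i(x^{(j)})$ tends to $0$, to a point $z\in(0,\infty)$, or to $\infty$. By Lemma \ref{lem:est}(i), along a further subsequence $\Lambda_j^0(1)$ converges to some $c$, and $\Lambda_j^1$ converges to a distribution supported on the finitely many points $z$:
\begin{equation}\label{eq:lim}
\Lambda_j^1(G)\to\sum_{z,r}\alpha_{z,r}G^{(r)}(z)\qquad\mbox{for all smooth }G .
\end{equation}
Let $H$ and $H^\pm$ be as in Lemma \ref{lem:est}(ii). For small $\eta$ and large $j$,
\begin{align*}
\Lambda_j^0(H)&=\Lambda_j(H^-)+(H(0)-H^-(0))\,\Lambda_j^0(1),\\
\Lambda_j^\infty(H)&=\Lambda_j(H^+)-H^+(0)\,(\Lambda_j^0+\Lambda_j^1)(1).
\end{align*}
Hence $\Lambda_j^0(H)\to cH(0)$ and $\Lambda_j^\infty(H)\to0$.

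{\em Step 3: deformation.} We now use that a law holds on its whole cone. Let $\sigma>0$, and let $x'\in[0,\infty]^e$ have the same zero coordinates and the same infinite coordinates as $x$. Forms with the same limit $z\in(0,\infty)$ are comparable coefficientwise, so they have a common value $\ell_z(x')$ at $x'$.

Consider the point $x'+\sigma(x^{(j)}-x)$, with its infinite coordinates kept at $\infty$. For large $j$, the law of $\Lambda_j$ holds, by continuity, at all multiples of this point by $t>0$. Integrate it against a test function $\beta(t)\geq0$, and put $H=F_\beta$. The terms of $\Lambda^\infty_j$ disappear. Those of $\Lambda_j^0$ give $\Lambda_j^0(H(\sigma\,\cdot))$, which tends to $cH(0)$. To the others apply \eqref{eq:lim}, with $G(z+h)=H(\ell_z(x')+\sigma h)$ near each $z$. We conclude that
$$P(x',\sigma)=c+\sum_{z,r}\alpha_{z,r}\,\sigma^r\,t^r\varphi^{(r)}(\ell_z(x')t)$$
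is a positive distribution in $t$. By Steps 1 and 2, $P(x,1)=\lambda\delta_1$.

If $\beta\geq0$ is supported away from $1$, the smooth function $\langle P(x',\sigma),\beta\rangle$ attains its minimum at $(x,1)$. So all first derivatives of $P$ at $(x,1)$ are supported in $\{1\}$.

Since $P(x,\sigma)$ is a polynomial in $\sigma$ whose values are Radon measures, $\partial_\sigma P(x,1)$ is a Radon measure. It therefore equals $mP(x,1)$ for some real $m$. Now $t^r\varphi^{(r)}(zt)=z^{-r}D(D-1)\cdots(D-r+1)[\varphi(zt)]$, so Lemma \ref{lem:ind} gives $(r-m)\alpha_{z,r}=0$ and $mc=0$. Some $\alpha_{z,r}$ is nonzero, so $m\in\N$. For $m\leq1$ the measure $P(x,1)$ would have no atom, as $\varphi$ is continuous. Thus $m\geq2$ and $c=0$.

Next let $\partial$ be the derivative along a finite positive coordinate of $x'$. Being supported in $\{1\}$, $\partial P(x,1)$ equals $q(D)P(x,1)$ for a polynomial $q$. Lemma \ref{lem:ind} gives $z^{-1}(\partial\ell_z)(D-m)=q(D)$ whenever $\alpha_{z,m}\neq0$. Choosing $\partial$ so that one of these integers $\partial\ell_z$ is nonzero, we see that the corresponding points $z$ are proportional to positive integers.

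Finally, $\sum_z\alpha_{z,m}z^{-m}\varphi(zt)$ has $m$-th derivative $\lambda\delta_1$ and tends to $0$ at infinity. So it is a nonzero multiple of $(1-t)_+^{m-1}$.
\end{proof}

\subsection{An incoherent model of the axioms}
Equation \eqref{eq:fun} expresses a compactly supported function through dilates of the everywhere positive $\varphi$. The next two lemmas exploit it, and the third is geometric. Let $W_\varepsilon=[e^{-\varepsilon},e^\varepsilon]$.

\begin{lemma}\label{lem:win}
There are $\varepsilon>0$ and a nonzero measure $B$ with finite support $S$ such that $F_B(z)=0$ for large $z$, the intervals $zW_\varepsilon$ $(z\in S)$ are disjoint, and the following holds for every $\tau>0$. If $\nu$ is a measure on $\tau SW_\varepsilon$ and $F_\nu(n)=0$ for all large integers $n$, then $\nu=B*\tilde\nu$ for a measure $\tilde\nu$ on $\tau W_\varepsilon$.
\end{lemma}

\begin{lemma}\label{lem:loc}
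Let $U$ be a neighbourhood of a compact set $K\subset(0,\infty)$, and let $\tau>0$ be small enough. If $\nu$ is a signed measure on $\tau K$ and $F_\nu|_\N$ is admissible, then $F_\nu=F_{\mu'}$ on $\N$ for a probability measure $\mu'$ on $\tau U$.
\end{lemma}

\begin{lemma}\label{lem:curve}
Let $\Gamma$ be a continuous, nowhere zero curve on a compact interval, spanning a finite-dimensional real space $E$. For every finite set $Q\subset E\setminus\{0\}$, some hyperplane of $E$ is spanned by points of $\Gamma$ and is disjoint from $Q$.
\end{lemma}
The three proofs are in Appendix A. We can now refute $(*)$.

\begin{theorem}\label{thm:strict}
Let $T$ be a continuous t-norm with a strict component, and let $n\geq1$. Every finite set of sound schemes is satisfied by a map $\FT(n)\to[0,1]$ that is not coherent.
\end{theorem}
\begin{proof}
Since $\FT(1)$ is a retract of $\FT(n)$, it suffices to derive a contradiction from $(*)$. Take $B,S,\varepsilon$ from Lemma \ref{lem:win} and put $\chi=F_B$. By Lemma \ref{lem:ind}, $\chi\neq0$. As $\varphi$ is positive and $\chi$ vanishes eventually, $B$ has atoms of both signs.

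Consider the curve $\Gamma(t)=(\chi(it))_{i\in\N}$, for $t\in\tau W_{\varepsilon/2}$. Only finitely many of its coordinates are ever nonzero. For small $\tau$ it is nowhere zero, because $\chi\neq0$ on an interval. Moreover its span $E$ has dimension greater than $k+1$. To see this, choose $k+2$ numbers $z$ for which the supports of the functions $\chi(z\,\cdot)$ end at distinct interior points of $W_{\varepsilon/2}$. These functions are linearly independent on $W_{\varepsilon/2}$, and remain so when each $z$ is replaced by a nearby multiple of $\tau$. Fix such a $\tau$, small enough also for Lemma \ref{lem:loc} with $K=SW_{\varepsilon/2}$ and $U=SW_\varepsilon$.

For each set $N$ of at most $k+1$ coordinates, choose a nonzero $q_N\in E$ vanishing on $N$. Finitely many vectors suffice for all $N$. By Lemma \ref{lem:curve}, finitely many points $\Gamma(t_j)$ span a hyperplane $H$ that contains no $q_N$. Choose $t_*$ with $\Gamma(t_*)\notin H$. Since $E=H+\R q_N$, there are reals $\lambda_{N,j}$ such that $\Gamma(t_*)$ agrees with $\sum_j\lambda_{N,j}\Gamma(t_j)$ on $N$.

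Let $\mu$ give equal positive masses to the points $zt_j$, with $z\in S$, and put
$$\nu=\mu+\eta\,B*\delta_{t_*},\qquad\mu_N=\mu+\eta\sum_j\lambda_{N,j}\,B*\delta_{t_j}.$$
Take $\eta>0$ so small that all $\mu_N$ are positive and $\nu$ has positive mass. Scale $\mu$ and $\eta$ together so that this mass is $1$. On each $N$ we have $F_\nu=F_{\mu_N}$. An instance involves at most $k+1$ points, so $F_\nu|_\N$ is admissible.

Let $\mu'$ be given by Lemma \ref{lem:loc}. Then $F_{\mu'-\mu}|_\N=\eta\Gamma(t_*)$, which vanishes eventually. By Lemma \ref{lem:win}, $\mu'-\mu=B*\tilde\nu$. Away from the points $zt_j$ this measure is positive. The intervals $\tau zW_\varepsilon$ are disjoint and $B$ has both signs, so $\tilde\nu$ is concentrated on the points $t_j$. Hence $\eta\Gamma(t_*)=\sum_j\tilde\nu(\{t_j\})\Gamma(t_j)\in H$, a contradiction.
\end{proof}

\begin{remark}
The theorem cannot be proved just by bounding the number of events in an axiom. Take the strict t-norm with $\varphi(t)=\sum_{j\geq0}2^{-j-1}\min(1,2^{-j}/t)$, so that $2\varphi(t)-\varphi(2t)=\min(1,1/t)$. A bounded sequence $(F(n))_{n\geq1}$ is a mixture of the sequences $(\varphi(nt))_{n\geq1}$, $t\in[0,\infty]$, iff $G(n)=n(2F(n)-F(2n))$, with $G(0)=0$, is concave and nondecreasing and has $G(1)\leq1$. Each of these conditions involves at most six values of $F$.
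\end{remark}

\section{States of finite sums and of free BL-algebras}\label{sec:BL}
In this section $T$ is a standard finite sum without product pieces, $n$ is fixed, and $A=\FT(n)$.

All truth-functions are now semilinear, so the closure of the range of a tuple $\bar\theta$ is a finite union of polytopes. Hence $(\bar\theta,\overline{C(\bar\theta)})$, which we call {\em the scheme of} $\bar\theta$, is a finite list of linear inequalities. It is sound and holds in all coherent states.

Each point of $\overline{C(\bar\theta)}$ is a finite convex combination of points $\st v(\bar\theta)$, and we may assume that
\begin{equation}\label{eq:exact}
v(f)=1\quad\mbox{whenever}\quad\st v(f)=1 .
\end{equation}
Indeed, we can compose $v$ with an endomorphism of the ultrapower that preserves standard parts. If the last piece is \luk, this endomorphism takes standard parts on that piece. If it is G\"odel, it sends the elements infinitely close to $1$ to $1$. It fixes all other elements.

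\subsection{Decomposing a state along the spectrum}
Let $Y\subseteq2^A$ be the set of proper prime filters of the BL-algebra $A$. For $P\in Y$, the chain $A/P$ has at most $n+1$ summands, and a summand containing $j$ generators comes from a group of rank at most $j+1$. So the filters containing $P$ form a chain
$$A=P_0\supsetneq P_1\supsetneq\dots\supsetneq P_r=P,\qquad r\leq2n+1 .$$
We call $r$ the {\em depth} of $P$, and write $P^+=P_{r-1}$. The {\em layer} $P^+/P$ is a simple hoop. By H\"older's theorem it is a subalgebra of the standard MV-algebra or the negative cone of a subgroup of $\R$. The {\em type} of $P$ is
\begin{itemize}
\item[$\mathsf I$] if the layer has two elements;
\item[$\mathsf B$] if it is a larger MV-chain;
\item[$\mathsf R$] if it is a negative cone lying in the same summand of $A/P$ as $P_{r-2}\setminus P_{r-1}$;
\item[$\mathsf C$] if it is any other negative cone.
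\end{itemize}
Let $\tau(P)$ be the word formed by the types of $P_1,\dots,P_r$. Its {\em blocks}, each made of a letter other than $\mathsf R$ and the $\mathsf R$'s that follow it, correspond to the summands of $A/P$.

For $P$ of type $\mathsf B$, let $h_P:A\to[0,1]$ be $0$ outside $P^+$, and on $P^+$ let it be the quotient map onto the layer, seen inside the standard MV-algebra. For the other types, let $h_P$ be the indicator function $1_P$. Since $A$ is countable, all these data are Borel in $P$.

Let $s$ satisfy S1--S3. Then $s$ extends to a finitely additive probability on the Boolean envelope of the lattice $A$. So $s(f)=\pi\{p\mid f\in p\}$ for a Borel probability measure $\pi$ on the prime {\em lattice} filters. For each of these, $P(p)=\{f\mid f\odot p\subseteq p\}$ belongs to $Y$, and $p$ is the preimage of an upset of $A/P(p)$. Disintegrating $\pi$ along $p\mapsto P(p)$, we obtain
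$$s=\int_Ys_P\dd\mu(P),\qquad s_P(f)=\pi_P\{p\mid f\in p\},$$
where $s_P$ is a monotone function on $A/P$.

A {\em section} is a Borel map $f:Y\to A$ such that, for every $\eta>0$, some element of $A$ is congruent to $f(P)$ modulo $P$ for all $P$ outside a set of measure less than $\eta$. Sections are closed under the connectives. The formula $s(f)=\int s_P(f(P))\dd\mu$ extends $s$ to them. If $s$ satisfies the scheme of a tuple, so does this extension, because the scheme is a closed condition.

\begin{lemma}\label{lem:patch}
Let $E\subseteq Y$ be a Borel set of filters of equal depth, and let $d:E\to A$ be Borel with $d(P)\in P^+\setminus P$. Put $d_E(Q)=d(P)$ if $Q\subseteq P\in E$, and $d_E(Q)=1$ if there is no such $P$. Then $d_E$ is a section.
\end{lemma}
\begin{proof}
Using finite meets and limits, we may assume that $d$ is constant. Choose compact sets $K$ and $K'$, of filters $Q$ of the first and of the second kind, that together have measure greater than $1-\eta$. By Lusin's theorem we can make $P$ and $P^+$ depend continuously on $Q\in K$. Let $K_1$ consist of these $P$, and let $K_2$ consist of these $P^+$ and the members of $K'$. Both sets are compact, and no member of $K_2$ is contained in a member of $K_1$.

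By compactness, taking first finite joins and then a finite meet, we find $g\in A$ that lies in every member of $K_2$ and in no member of $K_1$. For $Q\in K$, the element $g$ generates $P^+$ modulo $Q$. Hence $g^j\leq d$ modulo $Q$ for some $j$, which by compactness can be chosen independently of $Q$. Then $d\vee g^j$ represents $d_E$ on $K\cup K'$.
\end{proof}

In $[0,1]_T$, and hence in its ultrapower,
\begin{equation}\label{eq:add}
(d^2\to f)^2\leq d\quad\mbox{implies}\quad f+(d^2\to f)=2(d\to f).
\end{equation}
This is clear for $d=1$. Otherwise $f<d^2$. If $f$ and $d$ lie in different summands, the three values are equal. If not, they form an arithmetic progression in a \luk\ piece. Let S5 be the scheme of the tuple $(f,\ d\to f,\ d^2\to f,\ (d^2\to f)^2\to d)$.

\begin{lemma}\label{lem:lin}
If $s$ satisfies {\rm S1--S3} and {\rm S5}, then $s_P=u(P)h_P+e(P)1_P$ for almost all $P$, where $u,e\geq0$ are Borel, $u+e=1$, and $u(P)=0$ unless $P$ has type $\mathsf B$.
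\end{lemma}
\begin{proof}
We argue by downward induction on the depth. Fix $f,d\in A$. Let $E$ be a Borel set of filters $P$ of the current depth for which $d\in P^+\setminus P$ and $(d^2\to f)^2<d$ modulo $P$. Then $(d_E^2\to f)^2\leq d_E$ modulo every $Q\in Y$. By S5, \eqref{eq:exact} and \eqref{eq:add},
$$s(f)+s(d_E^2\to f)-2s(d_E\to f)=0.$$
The integrand vanishes where $d_E=1$. It vanishes at almost all $Q\subsetneq P\in E$ by induction, since the three elements lie outside $Q^+$. As $E$ is arbitrary and $A$ is countable, almost every $P$ satisfies
\begin{equation}\label{eq:addP}
s_P(f)+s_P(d^2\to f)=2s_P(d\to f)
\end{equation}
for all $f$ and all $d\in P^+\setminus P$ with $(d^2\to f)^2<d$ modulo $P$.

Fix $d\in P^+\setminus P$. For $x\notin P^+$, the elements $x_j=d^j\to(x\odot d)$, $j\geq0$, stay outside $P^+$. By \eqref{eq:addP}, $s_P(x_j)$ is affine in $j$, hence constant. Since $x_0\leq x\leq x_1$, we get $s_P(x\odot d)=s_P(x)$. Now every $p$ with $P(p)=P$ contains some $x$ with $x\odot d\notin p$, and if $p\supseteq P^+$ then $x\notin P^+$. So $\pi_P$ is concentrated on the filters $p\subsetneq P^+$. Thus $s_P$ is $1$ on $P$, is $0$ outside $P^+$, and has infimum $0$ on $P^+$.

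Describe the elements of the layer other than $1$ by their real distance $x>0$ from the top. By \eqref{eq:addP}, $s_P$ is affine on every progression $x,x+\delta,x+2\delta$ in the layer with $0<\delta\leq x$. If the underlying group is cyclic, $s_P$ is therefore affine in $x$. If it is dense, the same follows from monotonicity, using the progressions $\delta,2\delta,\dots$ with $\delta\to0$, and \eqref{eq:addP} once more at the bottom element. A bounded affine function with infimum $0$ is zero on a negative cone, and a nonincreasing one is a multiple of $h_P$ on an MV-chain.
\end{proof}

\subsection{The axioms}
A {\em typed forest} $\mathcal T$ is a finite forest whose nodes are labelled by types. Take a variable $f_c$ for each node $c$, and a variable $g_c$ for each node of type $\mathsf B$. Write $c^-$ for the parent of $c$. The {\em identities of} $\mathcal T$ are:
\begin{itemize}
\item $\bigwedge_{c\text{ root}}f_c=0$, \ $f_{c^-}\leq f_c$, \ and $f_c\vee f_{c'}=1$ for incomparable $c,c'$;
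\item $f_c^2=f_c$ for types $\mathsf I,\mathsf B$, \ and $f_c\to f_c^2=f_c$ for types $\mathsf C,\mathsf R$;
\item for $c$ not a root, $(f_c\to f_{c^-})\to f_{c^-}=f_c$ for type $\mathsf R$, \ and $f_c\to f_{c^-}=f_{c^-}$ otherwise;
\item $g_c^4=(g_c\to f_c)^4=f_c$ for type $\mathsf B$.
\end{itemize}
Let $\bar\theta_{\mathcal T}$ list the formulas $f_c$, $f_c^2$, $g_c$, $g_c\to f_c$, and the biconditionals expressing these identities. For a real-valued map $w$ on these formulas, put $u_c(w)=w(g_c)+w(g_c\to f_c)-2w(f_c)$ for type $\mathsf B$, and $u_c(w)=0$ otherwise. Define $e_c(w)$ by
$$u_c(w)+e_c(w)=1-w(f_c)-\sum_{c'\text{ child of }c}(1-w(f_{c'})).$$
A limit valuation $w=\st\circ v$ is {\em regular} if $v$ satisfies the identities and $w(f_c^2)=w(f_c)$ for all $c$. In that case the nodes with $v(f_c)<1$ form a path starting at a root.

View a word $\tau$ as a forest with one branch. Let $Z_\tau$ be the set of vectors $(u_i(w),e_i(w))_i$ with $w$ regular. By \eqref{eq:exact}, regularity imposes only linear equations on the closure of the range of $\bar\theta_\tau$. So $Z_\tau$ is a finite union of polytopes.

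\begin{lemma}\label{lem:place}
If $P\in Y$ and $(u_i,e_i)_i\in Z_{\tau(P)}$, then $\sum_i(u_ih_{P_i}+e_i1_{P_i})$ is a limit valuation of $A$.
\end{lemma}
\begin{proof}
Let the vector come from $w=\st\circ v$. Its entries vanish from the first $i$ with $v(f_i)=1$ onwards. So, replacing $P$ by one of the $P_i$, we may assume that all $v(f_i)<1$. The identities then place the $v(f_i)$ of each block in one summand of the ultrapower, and successive blocks in successively higher summands.

We embed each summand of $A/P$ in the summand of its block. If the block is the single letter $\mathsf I$, we use the idempotent $v(f_i)$. Otherwise the target contains an element that is not idempotent, so it is the ultrapower of $[a,b)\cup\{1\}$ for a \luk\ piece $[a,b]$. Here we use the embeddings of Section \ref{sec:pre}. Their standard part on $P_{i-1}\setminus P_i$ is $a+(b-a)h_{P_i}$ for types $\mathsf I,\mathsf B$, and $b$ for types $\mathsf C,\mathsf R$.

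For types $\mathsf I,\mathsf B$ we have $w(f_i)=a$, and for type $\mathsf B$ also $u_i=b-a$. For types $\mathsf C,\mathsf R$, the identity $f_i\to f_i^2=f_i$ gives $w(f_i^2)=2w(f_i)-b$, so that $w(f_i)=b$. Together the maps embed $A/P$ in the ultrapower, with standard part $w(f_i)+u_ih_{P_i}$ on $P_{i-1}\setminus P_i$. This is the map in the statement, because $\sum_{j<i}(u_j+e_j)=w(f_i)$.
\end{proof}

The last ingredient is a finiteness principle known from multistage programming (compare \cite{AH,BKO}).

\begin{lemma}\label{lem:LP}
For each $N$ and each finite $\Sigma\subset\R$ there is a finite $\Sigma'\subset\R$ with the following property. Suppose that the unknowns of a linear system are the nodes of a finite forest of height at most $N$, that each equation involves only one branch, and that all coefficients and constant terms lie in $\Sigma$. If the solution is unique, its entries lie in $\Sigma'$.
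\end{lemma}
\begin{proof}
Each unknown at height $N$ occurs in some equation. Use that equation to express it through its ancestors, and substitute. No equation contains two such unknowns, so the new coefficients lie in a finite set depending only on $\Sigma$. Conclude by induction on $N$ and back substitution.
\end{proof}

\begin{theorem}\label{thm:fin}
Let $T$ be a standard finite sum without product pieces. For each $n$, the coherent states of $\FT(n)$ are axiomatized by finitely many sound schemes of linear inequalities.
\end{theorem}
\begin{proof}
Let $\Sigma$ consist of $0,\pm1$ and the coordinates of the vertices of the convex hulls of the $Z_\tau$, for words of length at most $2n+1$. Take $\Sigma'$ from Lemma \ref{lem:LP} with $N=4n+2$. The words of length at most $2n+1$ over the alphabet $\{\mathsf I,\mathsf B,\mathsf C,\mathsf R\}\times\Sigma'\times\Sigma'$ form only finitely many typed forests under the prefix order. Our axioms are S1--S3, S5 and the schemes of $\bar\theta_{\mathcal T}$ for these forests. Coherent states satisfy them.

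Suppose that $s$ satisfies them and is not coherent. Then there are $a_j\in A$ and reals $c_j$ such that $\sum c_ja_j$ has a positive lower bound and $\sum c_js(a_j)<0$. Put $\lambda(P)=(\sum c_jh_P(a_j),\sum c_j1_P(a_j))\in\R^2$. By Lemmas \ref{lem:place} and \ref{lem:lin},
\begin{gather}
\sum_i\lambda(P_i)\cdot(u_i,e_i)\geq0\quad\mbox{for all }P\in Y\mbox{ and }(u_i,e_i)_i\in Z_{\tau(P)},\label{eq:path}\\
\int_Y\lambda(P)\cdot(u(P),e(P))\dd\mu<0.\label{eq:neg}
\end{gather}
The first inequality has a uniform positive margin. So, approximating and scaling, we may take $\lambda$ Borel with finitely many values in $[-1,1]^2$.

Identify two filters when they have the same sequence of types and of values of $\lambda$ along $P_1,\dots,P_r$. This gives a finite typed forest. The maps from it to $[-1,1]^2$ that satisfy \eqref{eq:path} form a polytope, and the integral in \eqref{eq:neg} attains its minimum at a vertex. By Lemma \ref{lem:LP}, with two unknowns for each node, we may therefore assume that $\lambda$ takes its values in $\Sigma'\times\Sigma'$. Identify filters again according to this new $\lambda$. The resulting forest $\mathcal T$ is one of those in our axioms. Let $E_c\subseteq Y$ be the class of the node $c$.

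For $P\in E_c$, choose in a Borel way an element of $P^+\setminus P$. For types $\mathsf I,\mathsf B$, let it be the square of a representative of the bottom of the layer; it is then the bottom of its summand modulo every $Q\subseteq P$. For type $\mathsf B$, choose also an element at which $h_P$ lies in $[1/3,2/3]$. Lemma \ref{lem:patch} turns these choices into sections $f_c$ and $g_c$. They satisfy the identities of $\mathcal T$ modulo every $Q\in Y$. By Lemma \ref{lem:lin},
$$s(f_c^2)=s(f_c),\qquad u_c(s)=\int_{E_c}u\dd\mu,\qquad e_c(s)=\int_{E_c}e\dd\mu .$$

By the scheme of $\bar\theta_{\mathcal T}$, the values of $s$ at this instance form a convex combination of limit valuations $w$. Each of these is regular, by \eqref{eq:exact} and because $w(f_c^2)\leq w(f_c)$. For a regular $w$, the numbers $u_c(w),e_c(w)$ vanish off one path, and along that path they form a vector of the corresponding $Z_\tau$. So $\sum_c\lambda(c)\cdot(u_c(w),e_c(w))\geq0$ by \eqref{eq:path}. Averaging over $w$ contradicts \eqref{eq:neg}.
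\end{proof}

Theorems \ref{thm:strict} and \ref{thm:fin} combine into a dichotomy.

\begin{corollary}\label{cor:main}
For a standard finite sum $T$ and $n\geq1$, the following are equivalent:
\begin{itemize}
\item[(1)] coherence is finitely axiomatizable on $\FT(n)$;
\item[(2)] $T$ has no product piece.
\end{itemize}
In particular, coherence is finitely axiomatizable on the free $n$-generated BL-algebra, represented over a sum of $n+1$ \luk\ pieces.
\end{corollary}

\section{Logics to reason about the probability of fuzzy events}\label{sec:logic}
Consider the two-tiered language of \cite[\S6]{FGU}, now with $T$ as the inner t-norm. Its modal formulas are built from atoms $P\psi$ by the connectives of \L$_\Delta$, and are evaluated by reading $P\psi$ as $s(\psi)$. Fix an outer calculus that is sound and strongly complete for the standard semantics of \L$_\Delta$, such as the infinitary one of \cite{Mo} used in \cite{FGU}.

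For a set $\Xi$ of modal formulas, let $FP(T,\Xi)$ extend this calculus by two kinds of axioms: all formulas $P\psi\to P\psi'$ such that $\psi\to\psi'$ is valid in $[0,1]_T$, and all substitution instances of members of $\Xi$. Thanks to $\Delta$, finitary rules that preserve truth can be written as axioms. The modal part of the logic of \cite{FGU} has this form, with $\Xi$ finite.

\begin{corollary}
{\rm(i)} Let $T$ have a strict component, and let $\Xi$ be a finite set of formulas true in all integral states. Then some $\Delta$-free modal formula in one inner variable is true in all integral states and is not provable in $FP(T,\Xi)$.

{\rm(ii)} Let $T$ be a standard finite sum with rational endpoints and no product piece. For each $n$ there is a finite $\Xi$ such that $FP(T,\Xi)$, restricted to $n$ inner variables, is sound and strongly complete for the coherent states of $\FT(n)$.
\end{corollary}
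\begin{proof}
Each member of $\Xi$ is an axiom scheme, with $R$ the set on which it is true. The outer models of the axioms are exactly the monotone maps that satisfy these schemes.

(i) Take $s$ from Theorem \ref{thm:strict} with $n=1$, and extend it by identifying all variables. It admits a Dutch book $c_0+\sum c_i\psi_i\geq0$, whose coefficients we may take to be integers. By McNaughton's theorem, a \luk\ formula expresses $c_0+\sum c_iP\psi_i\geq0$. It holds in all integral states and fails in the model $s$.

(ii) The inequalities of Theorem \ref{thm:fin} now have rational coefficients, so they too are expressed by \luk\ formulas. Let $\Xi$ consist of these.
\end{proof}

\section{Conclusions and future work}
The three basic t-norms play unequal roles in probability theory. \luk\ and G\"odel pieces can be glued, and for each number of variables the coherent states of a standard finite sum of them are finitely axiomatizable. A single strict component destroys finite axiomatizability, on every scale of truth values. A complete probability calculus for product logic must therefore use other means, such as infinitely many schemes.

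Two questions remain. The axioms of Theorem \ref{thm:fin} depend on $n$, and we have not determined for which sums one finite list serves for all $n$. Nor have we classified the t-norms without strict components that have infinitely many components or non-affine generators.

\appendix
\section{Proofs}
We use standard facts on Fourier transforms \cite{Kat}, entire functions \cite{Boas} and B-splines \cite{dB}.

\subsection*{Proof of Lemma \ref{lem:est}}
We work in the variable $u=\log z$. Say that a positive measure $\omega$ {\em controls} $G$ if $|\Lambda(G)|\leq\Lambda(F_\omega)$ for all instances. Then $|\nu|$ controls $F_\nu$, and translates of $\omega$ control translates of $G$. All controlling measures below have bounded continuous densities in $\log t$.

Choose a real Schwartz function $\vartheta$ with integral $1$ and no zeros on $[-1,1]$, whose Fourier transform is supported in a compact interval on which $\widehat\varphi\neq0$. By Wiener's lemma, we can divide by $\widehat\varphi$ on that interval. So the functions $u^r\vartheta(u)$, for $r\leq k$, and $\Theta(u)=\int_u^\infty\vartheta$ have the form $F_\nu$, where $\nu$ has an integrable band-limited density. They are therefore controlled.

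Let $G$ be smooth and supported in $[-1,1]$, and let an instance have the finite points $u_i$. Put $q(u)=\prod_{|u_i|>2}(1-u/u_i)$. Let $q_1$ be the polynomial that interpolates $G/(\vartheta q)$, extended by zero, at the points with $|u_i|\leq2$. Then $\vartheta qq_1$ agrees with $G$ at all points of the instance. The polynomial $qq_1$ has degree at most $k$, and by Newton's formula its coefficients are $O(\|G\|)$, uniformly in the points. Thus one measure controls all such $G$ with $\|G\|\leq1$.

By a partition of unity, every Schwartz function is controlled. So is any fixed smooth step from $1$ to $0$, which differs from $\Theta$ by a Schwartz function. Hence one measure $\omega$ controls all $G$ with $\|G\|\leq1$, $G(+\infty)=0$ and $DG$ supported in $[-1,1]$. Let $\omega_i$ be its translate that does the same for $[i-1,i+1]$.

Let $\rho$ be the probability measure $-{\rm d}\varphi$, in the variable $u$. The numbers $r_i=\sum_j2^{-|i-j|}\rho([j,j+1])$ are summable over $i\in\mathbb Z$. Choose summable $a_i>0$ with $r_i/a_i\to0$. Let $\mu_0$ be $\sum a_i\omega_i$ plus a Gaussian measure in $\log t$. Part (i) follows by splitting $DG$ into finitely many pieces.

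For (ii), split $DH$ by a translation-invariant partition of unity. This gives $H=\sum H_i$, with $H_i(+\infty)=0$ and $DH_i$ supported in $[i-1,i+1]$. Since $DH$ is the convolution of $\rho$ with a smooth compactly supported function, $\|H_i\|=O(r_i)=o(a_i)$. Take $H^-=\sum_{i<-J}H_i$ and $H^+=\sum_{i>J}H_i$ for large $J$. \qed

\subsection*{Proof of Lemma \ref{lem:win}}
Put $A(\zeta)=\sum\alpha_rr^{-\zeta}$ and $Q(\zeta)=(\zeta+1)\cdots(\zeta+m-1)/(m-1)!$. By \eqref{eq:fun}, $QA\widehat\varphi=1$ on the imaginary axis.

We use the following consequence of the maximum principle. If holomorphic functions $f_j\to f$ and $g_j\to g\not\equiv0$ converge locally uniformly on a domain, and all $f_j/g_j$ are holomorphic, then $f_j/g_j$ converges locally uniformly to $f/g$, which is holomorphic. Note also that every sequence of vertical translates of $A$ has a subsequence converging to a nonzero exponential sum.

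{\em Claim.} For a compactly supported $\nu$ and $F=F_\nu$, the following are equivalent:
\begin{itemize}
\item[(a)] $F(n)=0$ for all large integers $n$;
\item[(b)] $\check\nu/A$ is holomorphic in $\re\zeta>0$;
\item[(c)] $F(z)=0$ for all large real $z$.
\end{itemize}

(a)$\Rightarrow$(b). Suppose that $\int_1^\infty z^\sigma|{\rm d}F|<\infty$, which is true for $\sigma=0$. For large $n$, $|F|$ is bounded on $[n,n+1]$ by its variation there, so $\int_1^\infty z^\sigma|F|\dd z<\infty$. Hence
$$\mathcal M(\zeta)=\zeta\int_0^\infty Fz^{\zeta-1}\dd z=F(1)-\int_0^1z^\zeta\dd F+\zeta\int_1^\infty Fz^{\zeta-1}\dd z$$
is holomorphic in $0<\re\zeta<\sigma+1$. The last expression extends continuously to the imaginary axis, where it equals $\widehat F$. So $QA\mathcal M=\check\nu$ throughout, and $\check\nu/A$ is holomorphic in this strip.

As $\check\nu$ is bounded on vertical strips, the two remarks above show that the vertical translates of $\check\nu/A$ form a normal family. Thus $\check\nu/A$ is bounded on $\re\zeta=\sigma+3/4$. Since $\deg Q\geq1$, $\mathcal M$ is square integrable on that line. By Plancherel's theorem, $z^{\sigma+3/4}DF\in L^2({\rm d}z/z)$. The Cauchy--Schwarz inequality gives $\int_1^\infty z^{\sigma+1/2}|{\rm d}F|<\infty$. Iterating, we get (b).

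(b)$\Rightarrow$(c). The function $\mathcal M=\check\nu/(QA)$ is holomorphic on $\re\zeta\geq0$ and equals the bounded function $\widehat F$ on the axis. For large $\re\zeta$, say $\re\zeta\geq\sigma$, one term of $A$ dominates, so $|\mathcal M|\leq CZ^{\re\zeta}$ for some $C$ and $Z$. Choose a horizontal segment across $0\leq\re\zeta\leq\sigma$ that avoids the zeros of $A$. There are arbitrarily large positive and negative $\xi$ for which all $r^{i\xi}$ are close to $1$, and $\mathcal M$ is uniformly bounded on the corresponding translates of the segment. By the maximum principle, $Z^{-\zeta}\mathcal M$ is bounded on the half-plane. By the Paley--Wiener theorem, ${\rm d}F$ is supported in $(0,Z]$, which gives (c). As (c)$\Rightarrow$(a) is trivial, the claim is proved.

The measure $\sum\alpha_r\delta_r$ satisfies (b). Among the nonzero finitely supported measures that satisfy (b), let $B$ have minimal support $S$. Since (c) is invariant under dilation, we may take $\tau=1$. Fix $z_0\in S$ and let $S'=S\setminus\{z_0\}$. Subtracting a suitable $B*\tilde\nu$ removes the part of $\nu$ on $z_0W_\varepsilon$ and preserves (b). So it suffices to show that, for small $\varepsilon$, no nonzero measure on $S'W_\varepsilon$ satisfies (b).

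Otherwise there are such measures $\sum_{z\in S'}\delta_z*\nu_{z,j}$, with $\nu_{z,j}$ on $W_{\varepsilon_j}$ and $\varepsilon_j\to0$. Normalize so that $\max_z\sup_\xi|\check\nu_{z,j}(i\xi)|=1$, and choose $\xi_j$ at which some modulus exceeds $1/2$. By the Phragm\'en--Lindel\"of theorem, $|\check\nu_{z,j}(\zeta)|\leq e^{\varepsilon_j|\re\zeta|}$. Along a subsequence, the functions $\check\nu_{z,j}(\zeta+i\xi_j)$ converge to bounded entire functions, that is, to constants $\beta_z$, not all zero. We may also assume that $z^{-i\xi_j}\to\omega_z$ and $r^{-i\xi_j}\to\omega_r$. Then
$$\sum_{z\in S'}\beta_z\omega_zz^{-\zeta}\Big/\sum_r\alpha_r\omega_rr^{-\zeta}$$
is holomorphic in $\re\zeta>0$. Translating by $-i\xi_j$ and passing to the limit again, we find that $\sum\beta_zz^{-\zeta}/A$ is holomorphic there. As the $\alpha_r$ are real, the same holds for the real and imaginary parts of $(\beta_z)$. This contradicts the minimality of $S$. \qed

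\subsection*{Proof of Lemma \ref{lem:loc}}
For a sequence $F$, put $g(n)=\sum_r\alpha_rF(rn)$ and
$$L_n(F)=\binom{n+m-1}{m-1}\sum_{j=0}^m(-1)^j\binom mjg(n+j).$$
For $n\geq1$, $L_n$ involves only positive indices and vanishes on constants. By \eqref{eq:fun}, $b_n(t)=L_n(\varphi(\cdot\,t))$ is a positive multiple of $t^{m-1}$ times a cardinal B-spline in $1/t$. So $b_n\geq0$, and $b_n(t)=0$ unless $n<1/t<n+m$. Summing by parts $m$ times gives $\sum_{n\geq0}b_n=1$. Also $\sum\alpha_r=1$, by \eqref{eq:fun} at $t=0$.

Let $\psi:\R\to[0,1]$ be smooth and compactly supported, equal to $1$ near $-\log K$, with derivatives of orders $1,\dots,m$ bounded by $\eta$. Put $L=\sum_{n\geq1}\psi(\log n\tau)L_n$. For small $\tau$ only large $n$ occur, and $L(\varphi(\cdot\,t))\leq1$, with equality on $\tau K$.

Summing by parts $m-1$ times, we obtain $L(F)=\sum_nw_n(g(n)-g(n+1))$, where $w_n$ is the $(m-1)$-th backward difference of $\psi(\log n\tau)\binom{n+m-1}{m-1}$. By Leibniz's rule, $w_n=\psi(\log n\tau)+O(\eta)$, with a constant independent of $\psi$ and $\tau$. Therefore the coefficient of $F(j)-F(j+1)$ in $L(F)$ is
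$$\sum_r\alpha_rw_{\lfloor j/r\rfloor}=\psi(\log j\tau)+O(\eta).$$
Choose $\eta$ so that this is at most $1+\gamma/2$. Then $L(F)\leq(1+\gamma/2)(F(1)-\lim F)$ for every bounded nonincreasing $F$.

Let $\pi$ be given by Lemma \ref{lem:red}(i) for $F_\nu$, and consider the function $y\mapsto L((y^n)_n)-\kappa y^\infty$. It is at most $M$ on $(a,b)$. By \eqref{eq:gap}, it is at most $M-\gamma/2$ on the idempotents and on the other strict components. Its $\pi$-integral is $(b-a)L(F_\nu)-\kappa a=M$, because $\nu$ has mass $1$ and lives on $\tau K$. So $\pi$ is concentrated on $(a,b)$, and its image $\mu'$ under $\Phi^{-1}$ has $F_{\mu'}=F_\nu$ on $\N$.

Finally, let $p$ be the sum of those $b_n$ that do not vanish identically on $\tau K$. Then $p\leq1$, $p=1$ on $\tau K$, and for small $\tau$ we have $p=0$ outside $\tau U$. Since $\int p\dd\mu'=\int p\dd\nu=1$, the measure $\mu'$ lives on $\tau U$. \qed

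\subsection*{Proof of Lemma \ref{lem:curve}}
Let the domain of $\Gamma$ be $[t_0,t_1]$. For a proper subspace $L$ containing $\Gamma(t_0)$, let $t(L)<t_1$ be the largest $t$ with $\Gamma([t_0,t])\subseteq L$. Replacing $L$ by the span of this arc does not change $t(L)$, and the spans of initial arcs form a finite chain. So there are finitely many vectors $\Gamma(t(L))$. Add them to $Q$.

We construct subspaces $H\subset L$ such that $H$ has codimension one in $L$, is spanned by points of $\Gamma$, and is disjoint from $Q$. Start with $H=0$ and $L=\R\Gamma(t_0)$. If $L\neq E$, then $y=\Gamma(t(L))$ lies in $L\setminus H$ and is the limit of points $y_j\notin L$ of the curve. Suppose that some $q\in Q$ lies in $H+\R y_j$ for infinitely many $j$. Then these $y_j$, and hence $y$, lie in $H+\R q$. This forces $H+\R q=L$, contrary to $y_j\notin L$. So, for large $j$, we can pass to the pair $H+\R y_j\subset L+\R y_j$. Repeat until $L=E$. \qed

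\end{document}
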